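# The Price of Selecting Data of Variable Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Given piles of data with known bounds on their corruption, Crammer, Kearns and Wortman pool the cleanest piles and discard the rest. We determine how much any estimator can gain over this rule in worst-case error. For a coin, in the limit of high confidence and small error, the largest gain is a factor of exactly $1/(1-\frac12e^{-3/2})\approx1.126$. For a Gaussian mean, with corruption and error measured in the same norm, the largest gain over all norms in the high-confidence limit is a second explicit constant, about $1.592$. For any bounded, separable, convex family of distributions, again with one norm for corruption and error, the gain is at most $55$ under Poisson sample sizes and confidence $9/10$.

## 1 Introduction

A learner holding data of variable quality has many options. It might give the noisier observations less weight, or use the clean observations to detect and correct the bias of the others. It might also just decide which observations to keep and treat them all alike. The last option is attractive because it works with any existing estimator. Crammer, Kearns and Wortman [1] developed its theory for piles of data with known corruption bounds, and later extended it to general losses [2]. Their bound in [1] for the bias of a coin is minimized by keeping a prefix of the piles, ordered by quality. This identifies the best selection, but it leaves open how much is lost by selecting at all.

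Much is known about the alternatives. Optimal weights for observations with bounded biases go back to Sacks and Ylvisaker [3], and Donoho [4] showed that affine estimators of linear functionals over convex classes are nearly minimax in Gaussian noise. Anava and Levy [5] minimize the weighted form of the bound in [1], and Meng and Li [6] obtain confidence intervals of optimal order from the same trade-off. Uniform and optimal weights have been compared asymptotically for regular regression designs [7]. Closest to our question, discarding data is known to be optimal up to constant factors in several particular problems. These include agnostic learning under drift [8, 9], discrete and smooth density estimation under regular drift sequences [10], and estimation of bounded means under heterogeneous contamination [11]. Each of these lower bounds uses hard instances built for the problem at hand.

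We go beyond these results in two ways. First, we find exact worst-case constants, over all pile sizes and corruption levels and against all estimators. In the limit of high confidence and small error, the constant for a coin is about $1.126$ (Section 2). In the limit of high confidence, the constant for Gaussian means, over all dimensions and norms, is about $1.592$ (Section 3). Both come from one extremal arrangement of piles, on which every prefix has the same bound.

Second, we give a lower bound that needs no hard instances. With Poisson sample sizes and fixed confidence, pooling a prefix is optimal up to an absolute constant for every bounded, separable, convex family of distributions (Section 4). The proof turns any estimator for variable-quality data into an estimator for clean data.

Section 5 applies the coin result to proper learning of finite classes. Throughout, corruption and error are measured on the same scale, and the corruption is arbitrary within its known bound. Our results do not concern the random label noise model also studied in [1].

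## 2 The Price of Selection for Corrupted Coins

We start with the coin. The inequality developed here will also drive Sections 3 and 5.

### 2.1 Problem Description

There are $K$ independent piles. Pile $i$ holds $n_i\ge1$ flips of a coin with bias $\beta_i$, where $|\beta_i-\beta|\le\epsilon_i$ and $0\le\epsilon_1\le\dots\le\epsilon_K$. We call the known list of pairs $(n_i,\epsilon_i)$ the *profile*.

Fix $0<\delta<1/4$. An estimator has *radius* $r$ if, for every admissible choice of the biases, it is within $r$ of $\beta$ with probability at least $1-\delta$. We compare two quantities:

- $r^*$ is the infimum of the radii of all estimators, possibly randomized.
- $r_{\rm sel}$ is the infimum over estimators that average a fixed subset of the observations. The subset may depend on the profile and may split piles.

Write $n_{1,k}=\sum_{i\le k}n_i$ and $\bar\epsilon_k=\sum_{i\le k}n_i\epsilon_i/n_{1,k}$. For $c>0$ and $t\ge0$ define

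$$U(c)=\min_{1\le k\le K}\left\{\bar\epsilon_k+\frac{c}{\sqrt{n_{1,k}}}\right\},\qquad V(t)=\sum_{i=1}^K n_i\,(t-\epsilon_i)_+^2 .$$

For a probability vector $w$ on the observations, let $b(w)$ be the $w$-weighted average of their corruption bounds. By Hoeffding's inequality, the $w$-weighted average of the flips has radius

$$b(w)+c\|w\|_2\qquad\text{when } c=\sqrt{\tfrac12\ln(2/\delta)}. \tag{1}$$

In particular $r_{\rm sel}\le U(c)$ for this $c$. This is the bound of [1, Theorem 1] without its union bound over $k$, which is not needed when $k$ is chosen from the profile alone.

### 2.2 The Extremal Profile

In this subsection $c>0$ is arbitrary and $U=U(c)$. The quantity $V(t)$ will measure how well the data can separate two targets at distance $2t$. We therefore ask how large it can be once $U$ is known.

Lay the observations along an interval $(0,X]$, cleanest first, giving each a length of $U^2/c^2$. Let $g(x)=\epsilon_i/U$ on the part occupied by pile $i$, and let $F(x)=\int_0^xg$. Pile $k$ ends at $x_k=n_{1,k}U^2/c^2$, and the definition of $U$ gives $F(x_k)/x_k+1/\sqrt{x_k}\ge1$. Thus

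$$F(x)\ge x-\sqrt x \tag{2}$$

holds at $0$ and at every $x_k$. Between these points the left side is linear and the right side is convex, so (2) holds on all of $[0,X]$.

Let $S$ be a nonempty set of observations with average corruption bound $\bar\epsilon_S$. At $x=|S|U^2/c^2$ we have $\bar\epsilon_S/U\ge F(x)/x$, so (2) gives

$$\bar\epsilon_S+c/\sqrt{|S|}\ \ge\ U. \tag{3}$$

This recovers the optimality of complete prefixes in [1].

We can extract more from (2). Since $F\ge0$, it implies $\int_0^xg\ge\int_0^xg_0$ for every $x\le X$, where

$$g_0(x)=\begin{cases}0,&0<x\le1,\\[2pt]1-\dfrac1{2\sqrt x},&x>1.\end{cases}$$

Fix $0<s<1$, and let $\psi(s)=\int_0^\infty(s-g_0)_+^2$. The step function $a=(s-g)_+$ is nonnegative and nonincreasing. It is therefore a nonnegative combination of indicators of the intervals $(0,x_k]$, and so $\int ag\ge\int ag_0$. Integrating over $(0,X]$ and using Cauchy–Schwarz,

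$$\int a^2=\int a\,(s-g)\le\int a\,(s-g_0)_+\le\Big(\int a^2\Big)^{1/2}\psi(s)^{1/2}.$$

Hence $V(sU)=c^2\int a^2\le c^2\psi(s)$.

For $s\le1/2$ we have $\psi(s)=s^2$. For $s=1-u>1/2$,

$$\psi(s)=(1-u)^2+\int_1^{1/(4u^2)}\Big(\frac1{2\sqrt x}-u\Big)^2dx=\frac14+\frac12\ln\frac1{2u}. \tag{4}$$

Actual profiles can approach $g_0$. For integers $j\ge2$ and $m\ge1$, put $U_0=c/(j\sqrt m)$. The *flat profile* has a first pile of size $mj^2$ and corruption bound $0$. For each $l=j+1,\dots,j^2$, it has a further pile with

$$\text{size }\ m(2l-1)\qquad\text{and corruption bound }\ U_0\Big(1-\frac{j}{2l-1}\Big).$$

The prefix ending at $l$ has size $ml^2$ and average corruption bound $U_0(1-j/l)$. Its estimation term is $U_0j/l$. Every prefix therefore gives the same bound, and $U=U_0$.

The function $g$ of this profile does not depend on $m$ or $c$. It vanishes on $(0,1]$ and equals the average of $g_0$ on each later cell $((l-1)^2/j^2,\,l^2/j^2]$. Thus $|g-g_0|\le1/(2j)$ on $(0,j^2]$. For fixed $s<1$ and large $j$, the functions $(s-g)_+$ are supported in a common bounded interval, so their integrals and the integrals of their squares converge. We collect these facts.

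**Lemma 1.** *For every profile, every $c>0$ and every $0<s<1$,*

$$V(sU)\le c^2\psi(s).$$

*On the flat profiles, $I_p:=\int(s-g)_+^p$ does not depend on $m$ or $c$. As $j\to\infty$, we have $I_2\to\psi(s)$ and $I_1\to\int_0^\infty(s-g_0)_+=\psi'(s)/2$.*

By (4), $\psi$ is increasing and equals $1$ at $s=1/\kappa_1$, where

$$\kappa_1=\frac1{1-\frac12e^{-3/2}}\approx1.126 .$$

This already settles how much weighting can improve the bound. Take $t=U/\kappa_1$, so that $V(t)\le c^2$. For every $w$, Cauchy–Schwarz gives

$$t-b(w)\le\|w\|_2\sqrt{V(t)}\le c\|w\|_2 .$$

For the converse we use the weights of [3, 5], which give each observation in pile $i$ a weight proportional to $(sU-\epsilon_i)_+$. The normalizing sum is $c^2I_1/U$, and $V(sU)=c^2I_2$. Consequently

$$b(w)=U\Big(s-\frac{I_2}{I_1}\Big),\qquad c\|w\|_2=U\,\frac{\sqrt{I_2}}{I_1}. \tag{5}$$

If $1/\kappa_1<s<1$, then $I_2\ge1$ on the flat profiles with $j$ large, and the two terms in (5) sum to at most $sU$.

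**Corollary 1.** *For every profile and every $c>0$,*

$$\min_w\{b(w)+c\|w\|_2\}\ \ge\ U(c)/\kappa_1,$$

*and $\kappa_1$ cannot be replaced by a smaller constant.*

The left side is the objective of the weighted nearest neighbor rule of [5]. On any data set, its optimum is at most $11.2\%$ below the value for the best unweighted set of neighbors.

### 2.3 From Weighted Averages to All Estimators

We now allow arbitrary estimators. Let $c_0>0$ solve

$$2c_0^2+2c_0=\ln\frac1{2\delta}.$$

Take any $c>c_0$ with $U=U(c)<1/2$, and any $t$ with

$$0<t<\frac{c_0}{c}\sqrt{1-4U^2}\;\frac U{\kappa_1}. \tag{6}$$

Put $v=V(t)/(1-4t^2)$. For $0\le\theta\le1$ we have $V(\theta y)\le\theta^2V(y)$, term by term. Lemma 1 then gives $V(t)\le(t\kappa_1/U)^2c^2$, and so $v<c_0^2$.

Following the two-point method, as in [4], set $a_i=(t-\epsilon_i)_+$ and consider the two admissible configurations

$$\beta=\tfrac12\pm t,\qquad\beta_i=\tfrac12\pm a_i .$$

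Let $P_+$ and $P_-$ be the laws of the data, let $\ell=\ln(P_+/P_-)$, and let $P_0$ be the law of fair flips. At every outcome,

$$\min(P_+,P_-)=\sqrt{P_+P_-}\;e^{-|\ell|/2}=P_0\,e^{-|\ell|/2}\prod_i(1-4a_i^2)^{n_i/2}.$$

The product is at least $e^{-2v}$, because $-\ln(1-y)\le y/(1-y)$. Under $P_0$, the variable $\ell$ is a sum of independent symmetric terms $\pm2\operatorname{artanh}(2a_i)$, one for each flip. Since $\operatorname{artanh}y\le y/\sqrt{1-y^2}$, we have $\mathrm E_0\,\ell^2\le16v$. Jensen's inequality now yields

$$\sum\min(P_+,P_-)\ \ge\ e^{-2v-2\sqrt v}\ >\ 2\delta. \tag{7}$$

The left side is the smallest possible sum of the two error probabilities of a test. An estimator of radius less than $t$, compared with $1/2$, would give a test whose error probabilities sum to at most $2\delta$. Hence $r^*\ge t$.

To show that the factor $\kappa_1$ is a real loss, we must bound the true error of every selection from below. Let $c$ be as in (1), fix $s\in(1/\kappa_1,1)$, and take a flat profile with $j$ large. By (1) and (5), $r^*\le sU$ for all $m$ and $\delta$. Now let $m$ grow, so that $U\to0$. Write $z_\alpha$ for the upper $\alpha$-quantile of the standard normal distribution.

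Fix a subset $S$, and take $\beta=1/2$ and $\beta_i=1/2+\epsilon_i$. Once $U\le1/4$, each flip has variance at least $1/4-U^2\ge3/16$. By the Berry–Esseen theorem, the distribution function of the standardized average is within $C/\sqrt{|S|}$ of the normal one, for an absolute constant $C$. So there is an $M=M(\delta)$ such that, if $|S|\ge M$, then with probability greater than $\delta$ the error is at least

$$\bar\epsilon_S+\frac{z_{2\delta}\sqrt{1-4U^2}}{2\sqrt{|S|}}\ \ge\ \frac{z_{2\delta}}{2c}\sqrt{1-4U^2}\;U .$$

The inequality uses (3) and $z_{2\delta}\le2c$.

If $|S|<M$, give the target and all piles the bias $1/(2|S|)$. The average is a multiple of $1/|S|$, so its error is always at least $1/(2M)$. This exceeds $U$ for large $m$.

Finally, $z_{2\delta}/(2c)\to1$ as $\delta\to0$, and $s$ may be taken arbitrarily close to $1/\kappa_1$. This gives our first main result.

**Theorem 1.** *Let $0<\delta<1/4$ and $c=\sqrt{\frac12\ln(2/\delta)}$. For every profile with $U=U(c)<1/2$,*

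$$\frac{c_0}c\sqrt{1-4U^2}\;\frac U{\kappa_1}\ \le\ r^*\ \le\ r_{\rm sel}\ \le\ U,$$

*where $c_0/c=1-O(1/\sqrt{\ln(1/\delta)})$. Conversely, for every $\zeta>0$ and all sufficiently small $\delta$, there are profiles with arbitrarily small $U$ on which $r_{\rm sel}\ge(\kappa_1-\zeta)\,r^*$.*

The correction factors depend only on $\delta$ and $U$. The convergence to $\kappa_1$ is therefore uniform over the number of piles, their sizes and their corruption levels.

### 2.4 A Numerical Illustration

The coin experiment in [1] uses

$$\vec\epsilon=(0.001,0.01,0.02,0.03,0.04,0.2,0.3,0.5),$$
$$\vec n=(10,50,100,500,1500,2000,3000,10000).$$

At $\delta=0.05$ the best prefix has five piles, and $U\approx0.0651$. The best weighted bound is the solution of $V(t)=c^2$ [5], which is $t\approx0.0642$. Weighting thus improves the bound by about $1.4\%$ here, compared with a limit of about $11.2\%$ on the flat profiles.

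## 3 Estimating a Mean in an Arbitrary Norm

In several dimensions an estimator has new possibilities. For example, it can trust different piles in different directions. We show that its advantage remains bounded, whatever the geometry.

Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and a known positive definite matrix $\Sigma$. Pile $i$ now holds $n_i$ independent draws from $\mathcal N(\beta_i,\Sigma)$, where $\beta\in\mathbb R^d$ and $\|\beta_i-\beta\|\le\epsilon_i$. Define $r^*$ and $r_{\rm sel}$ as before, using this norm.

Let $Z\sim\mathcal N(0,\Sigma)$, define $q_\alpha$ by $\Pr[\|Z\|>q_\alpha]=\alpha$, and put $U=U(q_\delta)$. The triangle inequality gives $r_{\rm sel}\le U$. The relevant constant is now

$$\kappa_2=\min_{0<s<1}\frac{\sqrt{1+\psi(s)}}s\approx1.592 .$$

The minimum is attained at an interior point $s_2$, where

$$\frac{\psi'(s_2)}2=\frac{1+\psi(s_2)}{s_2}. \tag{8}$$

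Explicitly, let $y\approx9.0105$ be the root above $2$ of $y=6+2\ln(y/2)$. Then $s_2=1-1/y$ and $\kappa_2=y/(2\sqrt{y-1})$.

### 3.1 The Lower Bound

As in Pinsker's method [12], we use a Gaussian prior that satisfies the constraints with high probability. Put $t=s_2U$ and $\theta_i=(1-\epsilon_i/t)_+$. Draw

$$\beta\sim\mathcal N\big(0,(t/q_\delta)^2\,\Sigma\big),\qquad\text{and set }\ \beta_i=\theta_i\beta .$$

With probability $1-\delta$ we have $\|\beta\|\le t$. In that case $\|\beta_i-\beta\|\le(\epsilon_i/t)\|\beta\|\le\epsilon_i$ for all $i$. An estimator of radius $r$ therefore has error greater than $r$ with probability at most $2\delta$ under this prior.

The posterior of $\beta$ is Gaussian with covariance $\omega^2\Sigma$, where Lemma 1 gives

$$\frac1{\omega^2}=\frac{q_\delta^2}{t^2}+\sum_in_i\theta_i^2=\frac{q_\delta^2+V(t)}{t^2}\le\frac{q_\delta^2\,(1+\psi(s_2))}{s_2^2U^2}=\Big(\frac{\kappa_2q_\delta}U\Big)^2 .$$

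Anderson's inequality [13] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian. Applied to the posterior, it shows that the error exceeds $r$ with probability at least $\Pr[\omega\|Z\|>r]$. It follows that

$$r\ \ge\ \omega\,q_{2\delta}\ \ge\ \frac{q_{2\delta}}{q_\delta}\,\frac U{\kappa_2}.$$

It remains to bound $q_{2\delta}/q_\delta$ independently of the norm. We use the Gaussian isoperimetric inequality [14]. If $W$ is a $\sigma$-Lipschitz function of a standard Gaussian vector and $\Pr[W\le a]=\Phi(z)$, then $\Pr[W\le a+\sigma h]\ge\Phi(z+h)$ for all $h\ge0$. Here $\Phi$ is the standard normal distribution function.

Apply this to $W=\|Z\|$, with $\sigma=\max_{\|x\|_2\le1}\|\Sigma^{1/2}x\|$. We obtain

$$q_\delta\le q_{2\delta}+\sigma(z_\delta-z_{2\delta}).$$

By duality, there is a linear functional $\varphi$ of dual norm one for which $\varphi(Z)$ has standard deviation $\sigma$. Since $\|Z\|\ge\varphi(Z)$, we have $q_{2\delta}\ge\sigma z_{2\delta}$. Together these give $q_\delta/q_{2\delta}\le z_\delta/z_{2\delta}$.

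### 3.2 A Matching Example

On $\mathbb R\times\mathbb R^d$, take the norm $\|(x_0,x)\|=|x_0|+\|x\|_2$ and the covariance $\Sigma=I/d$. Use the flat profile with $c=m=1$, so that $U_0=1/j$. We first let $d\to\infty$ with $j$ and $\delta$ fixed.

Shift pile $i$ by $\epsilon_i$ in the coordinate $x_0$. The error of the average over $S$ converges in probability to $\bar\epsilon_S+1/\sqrt{|S|}$, which is at least $U_0$ by (3). There are finitely many subsets, so $\liminf_d r_{\rm sel}\ge U_0$.

A better estimator takes the coordinate $x_0$ from the clean first pile, with error tending to zero in probability. For the other coordinates it uses the weights (5) with $s=s_2$. Its error there is $\xi+\|w\|_2Z'$, where $\|\xi\|_2\le b(w)$ and $Z'\sim\mathcal N(0,I_d/d)$. Now $\|Z'\|_2\to1$ in probability, and $\langle\xi,Z'\rangle$ has variance at most $b(w)^2/d$ for every admissible configuration. Hence

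$$\limsup_d r^*\le\sqrt{b(w)^2+\|w\|_2^2}.$$

Next let $j\to\infty$. By Lemma 1, (5) and (8),

$$\frac{b(w)}{U_0}\to\frac{s_2}{1+\psi(s_2)},\qquad\frac{\|w\|_2}{U_0}\to\frac{s_2\sqrt{\psi(s_2)}}{1+\psi(s_2)} .$$

The squares of these limits sum to $1/\kappa_2^2$. Combining this example with Section 3.1, we obtain the following.

**Theorem 2.** *Let $0<\delta<1/4$. In the Gaussian problem, for every dimension, norm, positive definite covariance and profile,*

$$\frac{q_{2\delta}}{q_\delta}\,\frac{U(q_\delta)}{\kappa_2}\ \le\ r^*\ \le\ r_{\rm sel}\ \le\ U(q_\delta).$$

*With the supremum taken over all these choices,*

$$\kappa_2\ \le\ \sup\frac{r_{\rm sel}}{r^*}\ \le\ \kappa_2\,\frac{z_\delta}{z_{2\delta}} .$$

*In particular, the supremum tends to $\kappa_2$ as $\delta\to0$.*

The bound is also informative at ordinary confidence levels. At $\delta=0.01$, averaging a prefix is within a factor $1.81$ of the best estimator in every norm and dimension.

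## 4 Estimating a Distribution from a Convex Family

The arguments so far used explicit likelihoods. In many problems the best estimator for clean data is not an average, and its rate may not even be known. We now show that pooling a prefix remains optimal up to a constant in such problems, provided that the model is convex.

Let $\mathcal P$ be a convex set of probability distributions, and let $\|\cdot\|$ be a norm or seminorm on its linear span. We assume that $\mathcal P$ is bounded and separable in $\|\cdot\|$. Estimators may be randomized and take values in the span. In this section $\delta=1/10$.

A *sample of rate $n$* from $P$ consists of a Poisson number of independent draws from $P$, with mean number $n$. Such a sample can be split into independent samples whose rates sum to $n$. Let $\rho(n)$ be the infimum of the radii for estimating $P\in\mathcal P$ from a clean sample of rate $n\ge0$. It is finite because $\mathcal P$ is bounded.

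Pile $i$ is now an independent sample of rate $n_i$ from some $P_i\in\mathcal P$ with $\|P_i-P\|\le\epsilon_i$. With the convention $\bar\epsilon_0=n_{1,0}=0$, the analogue of the bound in [1] is

$$B=\min_{0\le k\le K}\{\bar\epsilon_k+\rho(n_{1,k})\}.$$

For $k\ge1$, the first $k$ piles, merged and shuffled, form a sample of rate $n_{1,k}$ from $\sum_{i\le k}n_iP_i/n_{1,k}$. This mixture lies in $\mathcal P$ and is within $\bar\epsilon_k$ of $P$. Running a clean-data estimator on the best prefix therefore shows that $r^*\le B$.

### 4.1 Diluting a Sample

Suppose we have a sample of rate $\lambda n$ from $P$, where $0<\lambda\le1$, and we know some $Q\in\mathcal P$. Mixing in a simulated sample of rate $(1-\lambda)n$ from $Q$ produces a sample of rate $n$ from

$$P'=Q+\lambda(P-Q)\in\mathcal P .$$

Any estimate $\hat P'$ of $P'$ gives the estimate $Q+(\hat P'-Q)/\lambda$ of $P$, whose error is $\|\hat P'-P'\|/\lambda$. In particular,

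$$\rho(\lambda n)\le\rho(n)/\lambda. \tag{9}$$

Dilution also moves the target toward the known distribution $Q$. Once the target is close enough, samples from $Q$ are admissible as corrupted piles, and we can generate them ourselves.

### 4.2 Simulating the Corrupted Piles

Take any $r>r^*$, and let $\mathcal A$ be an estimator of radius $r$ for the given profile. Let $k$ be the number of piles with $\epsilon_i<37r$, and put $n=n_{1,k}$. We claim that

$$\rho(n)\le18r. \tag{10}$$

Suppose not. Choose $R$ with $\rho(n)<R<\frac{37}{36}\rho(n)$, and set

$$\lambda=\min\Big\{\frac16,\ \frac{37r}{12R}\Big\}.$$

Consider the following procedure, which uses only clean samples from $P$.

1. From a sample of rate $n/6$, compute an estimate of radius less than $6R$. This is possible by (9). Let $Q$ be the first member of a fixed countable dense subset of $\mathcal P$ that lies within $6R$ of this estimate. If there is none, let $Q$ be the first member.
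2. Using a fresh sample of rate $\lambda n$ and dilution, generate piles $1,\dots,k$ from $P'=Q+\lambda(P-Q)$. Generate piles $k+1,\dots,K$ from $Q$.
3. Run $\mathcal A$ on these piles to obtain $\hat P'$, and return $Q+(\hat P'-Q)/\lambda$.

With probability at least $0.9$, step 1 gives $\|Q-P\|\le12R$. On this event,

$$\|Q-P'\|\le12\lambda R\le37r\le\epsilon_i\qquad\text{for all } i>k.$$

Conditionally on such a $Q$, the simulated piles are an admissible input to $\mathcal A$ with target $P'$. The procedure therefore has error at most $r/\lambda$ with probability at least $0.81$.

We restore the confidence by the usual majority argument. Run the procedure three times independently, which takes a total rate of $3(n/6+\lambda n)\le n$. At least two runs succeed with probability at least

$$0.81^3+3(0.81)^2(0.19)>0.9 .$$

Output an estimate that lies within $2r/\lambda$ of one of the other two, or any of the three if there is no such pair. When two runs succeed, such a pair exists, and every pair contains a successful run. The output is then within $3r/\lambda$ of $P$. Consequently

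$$\rho(n)\le\frac{3r}\lambda=\max\Big\{18r,\ \frac{36}{37}R\Big\}<\rho(n).$$

This contradiction proves (10), including when $k=0$. Since $\bar\epsilon_k\le37r$, we get $B\le55r$. Letting $r$ decrease to $r^*$ gives the result.

**Theorem 3.** *Let $\mathcal P$ be a convex family of distributions that is bounded and separable in a seminorm, and measure both corruption and error in that seminorm. Suppose the target and all sources lie in $\mathcal P$. With Poisson pile sizes and confidence $9/10$, every profile satisfies*

$$\frac1{55}\min_{0\le k\le K}\{\bar\epsilon_k+\rho(n_{1,k})\}\ \le\ r^*\ \le\ \min_{0\le k\le K}\{\bar\epsilon_k+\rho(n_{1,k})\}.$$

The clean-data learning curve thus determines the variable-quality error for every profile. Examples include discrete distributions in total variation, Hölder balls of densities on a cube in $L_p$, monotone densities and Gaussian location mixtures in $L_1$, and distributions on a compact metric space in the Wasserstein-1 distance. Unlike the lower bounds of [10], the theorem needs no regularity of the sequence $\epsilon_i$.

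The formula can fail without convexity. Let $\mathcal P$ consist of two point masses at distance $1$, and take a single pile with $n_1=3$ and $\epsilon_1=1/2$. The pile must then be clean, and it is nonempty with probability above $0.9$. Thus $r^*=0$, while $B=1/2$.

## 5 Classification from Nearby Functions

We close with the agnostic setting of [1, Section 4]. There is an unknown binary target $f$ and an unknown input distribution. Pile $i$ holds exactly $n_i$ examples, labeled by an unknown function $h_i$ with $\Pr[h_i(x)\ne f(x)]\le\epsilon_i$.

Let $\mathcal H$ be a finite class, two of whose members disagree on infinitely many inputs, and let $e(h)=\Pr[h(x)\ne f(x)]$. A *proper* learner outputs some $\hat h\in\mathcal H$. Let $r^*_{\mathcal H}$ be the infimum of the bounds on $e(\hat h)-\min_{h\in\mathcal H}e(h)$ that a proper learner can guarantee with probability $1-\delta$. Put $c=\sqrt{\frac12\ln(2|\mathcal H|/\delta)}$ and $U=U(c)$.

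By Hoeffding's inequality and a union bound, all $w$-weighted training errors lie within $b(w)+c\|w\|_2$ of the true errors with probability at least $1-\delta$. Empirical risk minimization on the best prefix therefore guarantees excess error $2U$. On flat profiles with $j$ large, the weights (5) guarantee $2sU$ for any fixed $s\in(1/\kappa_1,1)$.

For the lower bound, assume $U<1/2$ and take $t$ as in (6). Because $\mathcal H$ is finite, there is an infinite set of inputs on which every member of $\mathcal H$ is constant and both constants occur. Let the input distribution be uniform on $L$ of these inputs, with $L$ even, and rank them uniformly at random. For either choice of sign, define $f$ and $h_i$ to equal $1$ on the inputs of rank at most

$$\frac L2\pm\lfloor tL\rfloor\qquad\text{and}\qquad\frac L2\pm\big(\lfloor tL\rfloor-\lfloor\epsilon_iL\rfloor\big)_+,$$

respectively, and $0$ elsewhere. These functions are admissible for every ranking.

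As $L\to\infty$, the sampled inputs are distinct with probability tending to one. Given distinct inputs, their ranks are a uniform sample without replacement, whichever inputs were drawn. The law of the labels therefore converges to $P_\pm$ of Section 2.3.

By (7), for large $L$ every proper learner picks the wrong constant with probability greater than $\delta$, for some sign and ranking. Its excess error is then $2\lfloor tL\rfloor/L$, which tends to $2t$. This yields the last result.

**Theorem 4.** *Let $\mathcal H$ be a finite class with two members that disagree on infinitely many inputs. Let $0<\delta<1/4$ and $c=\sqrt{\frac12\ln(2|\mathcal H|/\delta)}$. For proper learners and every profile with $U=U(c)<1/2$,*

$$\frac{c_0}c\sqrt{1-4U^2}\;\frac{2U}{\kappa_1}\ \le\ r^*_{\mathcal H}\ \le\ 2U .$$

*For fixed $\mathcal H$, as $\delta$ and $U$ tend to zero, the largest factor by which a proper learner can improve the prefix bound $2U$ tends to $\kappa_1$.*

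## 6 Further Research

The constant $55$ in Theorem 3 has not been optimized, and we do not know how close the best constant is to the Gaussian value $\kappa_2$. The exact price of selection at a fixed confidence level also remains open, although Theorem 2 confines the Gaussian price to a short interval. Finally, Theorem 4 is sharp only when $\ln(1/\delta)$ dominates $\ln|\mathcal H|$. It would be interesting to find the exact price when the complexity of the class dominates instead.
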